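# A Dichotomy for Days On Days Off Scheduling with Flexible Rules and Rolling Workload Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of personnel scheduling is usually determined for one combination of constraints at a time. We classify an infinite family of models at once. Identical workers must cover exact daily requests for a fixed number of shift types. Each worker obeys a fixed rule, described by a finite automaton and independent of the calendar. The input also contains rolling bounds on the number of work days in any $W$ consecutive days. We assume that the rule is *flexible*: any two admissible plans can be joined within a fixed number of days, in two ways that differ by one work day.

We prove that the complexity depends on one decidable property, namely whether any two workers can redistribute their shifts so that they take turns in working alone. If they can, the problem is solvable in time polynomial in the numbers of days and workers. Otherwise it is NP-complete, already for two workers and two rolling bounds. With a single work shift, the easy flexible rules are exactly those that can be written as rolling bounds. Every other flexible single-shift rule, combined with two fixed rolling bounds, makes scheduling with one bound on the total workload strongly NP-complete.

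## 1 Introduction

A roster has to satisfy two kinds of restrictions for each worker. Sequencing rules forbid patterns such as an isolated work day or an early shift after a night shift. Workload bounds limit the number of work days in a week, in a longer reference period or in the whole horizon. Sequencing rules differ between organizations and are commonly modeled by finite automata (Pesant, 2004). It is therefore natural to ask which rules can be combined with workload bounds without losing polynomial solvability.

Existing results concern particular constraints. Hard cases are given by Lau (1996) and den Hartog et al. (2023), and polynomial cases by Brucker et al. (2011) and Smet et al. (2016). De Haan et al. (2012) prove hardness for certain small automata when the shifts available to each worker can be restricted individually. They also show that automaton rules alone are easy for a fixed number of workers.

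The closest work is that of Nießen and Paschmanns (2024) on the Days On Days Off Scheduling Problem (DODOSP) of Brunner et al. (2013). They show that upper bounds on consecutive and total work days and days off can be handled by assigning work cyclically. In contrast, a lower bound on period lengths together with a bound on the total workload gives an NP-complete problem.

In this paper we allow an arbitrary flexible rule with any fixed number of shift types, and we let workload bounds apply to rolling windows. We show that, unless P = NP, the problem is polynomial exactly when the rule is compatible with assigning work cyclically to two workers (Theorem 4). For a single work shift, hardness persists when all bounds except the one on the total workload are fixed (Theorem 5).

The algorithms use known ideas. Cyclic assignment is the sorting operation of Sturmfels (1996), and the sets closed under it are described by Lam and Postnikov (2007). The underlying decomposition goes back to Baum and Trotter (1978). Our main contribution is the converse, that *every* incompatible flexible rule leads to NP-completeness.

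Section 2 defines the problem, states the theorems and sketches the arguments. Section 3 contains the hardness proofs and Section 4 the algorithms. Section 5 applies the criterion to common rules, and Section 6 lists open questions.

## 2 Problem introduction

### 2.1 Formal definition

Let $\Sigma$ be a finite set of shifts. It contains OFF, and all other elements are *work shifts*. A *plan* is a word over $\Sigma$. For a plan $x$, the capital letter $X$ denotes its *counter*: $X(t)$ is the number of work days among the first $t$ days. In particular, $X(0)=0$.

**Definition 1.** A *rule* is a nonempty regular language $R\subseteq\Sigma^*$ that is closed under deleting the first or last day of a plan. Its plans are called *admissible*. The rule is *flexible* if there is a number $g$ with the following property. For all admissible $u,v$ there are words $w,w'$ of length $g$ such that

- $uwv$ and $uw'v$ are admissible, and
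- $w$ and $w'$ differ on exactly one day, on which $w$ is OFF.

Every finite list of forbidden patterns defines a rule. The rule is always fixed and is not part of the input.

**Definition 2.** A plan satisfies the *rolling bound* $(W,L,U)$ if every $W$ consecutive days contain at least $L$ and at most $U$ work days. The bound is an *upper* bound if $L=0$. It is *global* if $W$ is the length of the horizon.

> **$R$-DODOSP**
>
> **Input:** A number of days $D$, a number of workers $N$ in unary, requests $r_a^d\in\mathbb N$ with $\sum_{a\in\Sigma}r_a^d=N$ for each day $d$, and a list of rolling bounds.
>
> **Question:** Is there a *feasible schedule*, that is, $N$ admissible plans of length $D$ that satisfy all rolling bounds, such that exactly $r_a^d$ of them have shift $a$ on day $d$?

A schedule is a polynomial certificate, so the problem is in NP. All four upper bounds of the DODOSP are rolling bounds. The limits $u_w$ and $u_o$ on consecutive work days and days off are $(u_w+1,0,u_w)$ and $(u_o+1,1,u_o+1)$. The limits $U_w$ and $U_o$ on their totals form the global bound $(D,D-U_o,U_w)$.

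**Definition 3.** A *split* of a tuple of plans of equal length is a tuple of admissible plans with the same multiset of shifts on every day. Two plans $x,y$ *alternate* if
$$\max(Y-X)-\min(Y-X)\le 1 .$$
Equivalently, they take turns on the days on which exactly one of them works. A rule is *alternable* if every pair of admissible plans of equal length has an alternating split.

**Theorem 4.** *Let $R$ be a flexible rule.*

1. *If $R$ is alternable, the $R$-DODOSP can be solved in polynomial time.*
2. *Otherwise it is NP-complete, even for $N=2$ and only two rolling bounds, both of them upper bounds.*

*Given an automaton for $R$, one can decide which case applies.*

We call $R$ a *window rule* if it consists of all plans that satisfy some, possibly infinite, family of rolling bounds.

**Theorem 5.** *Let $R$ be a flexible rule over $\{\mathrm{ON},\mathrm{OFF}\}$. Then $R$ is alternable if and only if it is a window rule.*

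1. *For a window rule, feasibility can be decided in polynomial time even if $N$ is given in binary and the requests are intervals.*
2. *For any other such rule, there are two upper rolling bounds, depending only on $R$, such that the $R$-DODOSP with these two bounds and one global upper bound is strongly NP-complete.*

*Remark.* Flexibility cannot simply be dropped. The rule that forbids all changes between ON and OFF is not alternable, but its scheduling problem is trivial.

### 2.2 Overview of main arguments

Replacing two plans by an alternating split balances their workloads in all intervals at once. For an alternable rule we repeat this step until all workers are balanced. The rolling bounds then hold whenever they hold on average.

For the converse, we view the counters of all workers at a given time as a vector in $\mathbb Z^N$. A tight rolling bound compares two such vectors. Comparisons only ask for work to be spread evenly, so hardness requires a device that concentrates it. We call this device a *rod*. It forces two vectors to differ by $\rho e_i$, where $\rho\ge2$ is fixed and the worker $i$ is free.

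A rolling bound applies at every position, so it cannot inspect one chosen day inside a gadget. It can only compare the whole gadget with another admissible plan. We therefore need *probes*, which are plans for which this comparison is tight at a prescribed position. The central step is Lemma 9, which shows that a minimal violation of alternability either admits no redistribution of work or has probes at all positions.

We then arrange arbitrary systems of comparisons and rods along the horizon, using windows of lengths $W$ and $4W$. Both reductions follow from this construction. The use of rods for two workers is inspired by Saxe's (1979) hardness proof for embedding weighted graphs in a line.

## 3 NP-completeness

Throughout this section, $R$ is flexible and not alternable. Constants may depend on $R$.

### 3.1 Counters and blocks

Consider integer-valued functions on $\{0,\dots,m\}$. The *midpoints* of $X$ and $Y$ are $\lfloor (X+Y)/2\rfloor$ and $\lceil (X+Y)/2\rceil$. We say that $Z$ lies *between* $X$ and $Y$ if, for all $s$ and $t$ in either order,
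$$Z(t)-Z(s)\le\max\{X(t)-X(s),\;Y(t)-Y(s)\}. \tag{1}$$
Two functions *agree on day $d$* if they have the same increment from $d-1$ to $d$.

If two counters agree on a day, their midpoints agree with them on that day. Adding a constant to one counter only shifts the midpoints and possibly exchanges them. Up to constants, the counters of an alternating split of $x,y$ are the midpoints of $X,Y$.

The next lemma is a standard fact of discrete convexity (Fujishige & Murota, 2000). We include a proof.

**Lemma 6.** *Let $Q$ be a set of integer-valued functions that is closed under midpoints and under adding integer constants. Then $Q$ is closed under pointwise minima and maxima. Moreover, an integer-valued function $Z$ belongs to $Q$ if for all $s,t$ some $X\in Q$ satisfies $Z(t)-Z(s)\le X(t)-X(s)$.*

*Proof.* Let $X,Y\in Q$. Repeatedly replacing $Y$ by $\lfloor(X+Y)/2\rfloor$ leads to the function that equals $X-1$ where $Y<X$ and equals $X$ elsewhere. Using this function in place of $X$ and repeating with the original $Y$ yields $\min(X,Y)$. Maxima are symmetric.

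For the second statement, choose $X_{st}\in Q$ with $X_{st}(s)=Z(s)$ and $X_{st}(t)\ge Z(t)$. Then $Z=\min_s\max_t X_{st}$. ∎

We build plans from pieces that can be concatenated freely. The construction uses a synchronizing word, as is usual in symbolic dynamics (Lind & Marcus, 1995).

**Lemma 7.** *There are a word $\alpha$ and a number $m$ with the following properties. Call a plan $z$ of length $m$ a* block *if it ends with $\alpha$ and $\alpha z$ is admissible.*

1. *Every concatenation of blocks is admissible.*
2. *There are blocks $b_{00},b_{01},b_{10},b_{11}$ that coincide except on two* optional days. *The indices say whether these days carry OFF (0) or a fixed work shift (1).*
3. *Some pair of blocks has no alternating split.*

*Proof.* For admissible $u$ let $\operatorname{Ext}(u)=\{v: uv\in R\}$. Since $R$ is regular, there are finitely many such sets. Choose an admissible $\alpha$ for which $\operatorname{Ext}(\alpha)$ is inclusion-wise minimal. If $u\alpha$ is admissible, then $\operatorname{Ext}(u\alpha)\subseteq\operatorname{Ext}(\alpha)$, so the two sets are equal. Property 1 follows by induction.

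By flexibility, admissible plans can be extended arbitrarily far in both directions. Hence Definition 1 also holds with any larger number in place of $g$. Take admissible plans $x,y$ of length $\ell$ without an alternating split. Let $m$ be even with $m/2\ge \ell+2g+|\alpha|$.

Join $\alpha$ to $\alpha$ by words $w,w'$ of length $m/2-|\alpha|$ as in Definition 1. The four concatenations of two words from $\{w\alpha,w'\alpha\}$ give property 2.

Finally, join $\alpha$ to $x$ in $g$ days, and join the result to $\alpha$ in $m-g-\ell-|\alpha|$ days. Deleting the initial $\alpha$ leaves a block. Do the same for $y$. An alternating split of these two blocks would restrict to one of $x,y$. ∎

We write $b=b_{01}$. For the rest of this section, splits of blocks are required to consist of blocks.

### 3.2 Rods

**Definition 8.** Let $x,y$ be blocks and $h=Y-X$. A *probe* for a position $s\in\{0,\dots,m\}$ is a block $v$ with
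$$V(t)-V(s)\le\min\{X(t)-X(s),\;Y(t)-Y(s)\}\quad\text{for all }t.$$
A *rod for $N$ workers* consists of $x,y$, a set $T$ of positions that have probes, and $s^*,t^*\in T$ with $\rho:=h(t^*)-h(s^*)\ge2$. It must have the following property. Suppose $z^1,\dots,z^N$ is a split of $(y,x,\dots,x)$ in which every counter satisfies (1) for all $s,t\in T$. Then $Z^i(t^*)-Z^i(s^*)$ equals $Y(t^*)-Y(s^*)$ for one $i$, and equals $X(t^*)-X(s^*)$ for all others.

**Lemma 9.** *There is a rod for two workers. If there is only one work shift, there is a single rod that works for every $N\ge2$.*

*Proof.* Let $P$ consist of all functions $Z+c$, where $z$ is a block and $c\in\mathbb Z$. Call a pair in $P$ *bad* if one of its midpoints is not in $P$. In both cases below, $s^*$ is a minimizer and $t^*$ a maximizer of $h$.

**Case 1: there is no bad pair.** By Lemma 6, $P$ is closed under minima. Thus every position has a probe, whatever $x$ and $y$ are. Let $T$ contain all positions.

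Take a pair of blocks without an alternating split. Among its splits choose $x,y$ minimizing $\sum_{s,t}|h(t)-h(s)|$. Since $x,y$ do not alternate, $\rho\ge2$.

Let $z,z'$ be a split satisfying (1), and put $h'=Z'-Z$. Both $Z(t)-Z(s)$ and $Z'(t)-Z'(s)$ lie in the interval with endpoints $X(t)-X(s)$ and $Y(t)-Y(s)$. Hence $|h'(t)-h'(s)|\le|h(t)-h(s)|$. By minimality, equality holds for all $s,t$, so the two values are the endpoints. Applying this to $s^*,t^*$ shows that we have a rod for two workers.

With one work shift, a block is determined by its counter. The midpoints would then give an alternating split of every pair of blocks, so Case 1 cannot occur.

**Case 2: there is a bad pair.** Choose blocks $x,y$ such that $X,Y$ is bad and the set $\Delta$ of days on which they disagree is as small as possible. An alternating pair equals its midpoints up to constants, so $\rho\ge2$. Minimality gives the following fact.

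> $(*)$ Suppose $Z,Z'\in P$ disagree on fewer than $|\Delta|$ days. Then $\min(Z,Z')$ and every function between $Z$ and $Z'$ belong to $P$. They agree with $Z$ and $Z'$ on every day on which these two agree.

Indeed, consider all members of $P$ that agree with $Z,Z'$ on their common days. No two of them form a bad pair. So this set is closed under midpoints, and Lemma 6 applies.

Call $Z^1,\dots,Z^N\in P$ a *decomposition* if their sum is $Y+(N-1)X$ up to a constant. Outside $\Delta$ all members agree with $X$. On each day of $\Delta$, one member agrees with $Y$ and the others agree with $X$. A decomposition is *trivial* if, up to constants, one member is $Y$ and hence all others are $X$.

**Claim 1.** *A decomposition whose members all lie between $X$ and $Y$ is trivial.*

*Proof of Claim.* For $I\subseteq\{1,\dots,\rho\}$ define
$$X_I(t)=X(t)+\bigl|\{k\in I: h(t)-h(s^*)\ge k\}\bigr|.$$
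If $Z$ satisfies (1), then $Z-X$ depends only on the value of $h$, and it grows by 0 or 1 when $h$ grows by 1. Thus every member is some $X_I$ up to a constant. The corresponding sets $I$ partition $\{1,\dots,\rho\}$.

Suppose that none of them is the whole set. Fix $k$ and let $I$ be the part containing it. Since $h$ changes by at most one per day, $X_I$ agrees with $X$ on some day of $\Delta$. The function $X_{\{k\}}$ lies between $X$ and $X_I$, so it belongs to $P$ by $(*)$.

In turn, $X_{\{k\}}$ agrees with $Y$ on some day of $\Delta$. Every $X_{I'}$ with $k\in I'$ lies between these two functions and therefore belongs to $P$. As $k$ was arbitrary, all $X_{I'}$ belong to $P$. Taking for $I'$ the odd and the even numbers gives the midpoints of $X,Y$ up to constants, a contradiction. ∎

**Claim 2.** *If there is a nontrivial decomposition for some $N$, then every position has a probe.*

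*Proof of Claim.* Suppose $s$ has no probe. Shift $X$, $Y$ and all members so that they vanish at $s$. The members now sum to $Y+(N-1)X$ exactly.

Let $Z\ne X$ be a member. Since also $Z\neq Y$, it agrees with $X$ on some day of $\Delta$ and with $Y$ on another. By $(*)$, both $V'=\min(X,Z)$ and $V''=\min(Y,Z)$ belong to $P$ and agree with $X$ outside $\Delta$. If they agreed on a day of $\Delta$, then $\min(V',V'')$ would belong to $P$ and give a probe. Hence they disagree on all of $\Delta$.

On a day of $\Delta$ on which $Z$ agrees with $X$, so does $V'$, and therefore $V''$ agrees with $Y$. On the remaining days of $\Delta$, both $Z$ and $V''$ agree with $Y$, and therefore $V'$ agrees with $X$. It follows that $V'=X$ and $V''=Y$, that is, $Z\ge\max(X,Y)$.

Thus all members are at least $X$, and some member is at least $Y$. Their sum forces this member to equal $Y$, a contradiction. ∎

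If all decompositions for all $N$ are trivial, take $T=\{s^*,t^*\}$. The block $x$ is a probe for $s^*$ and $y$ is a probe for $t^*$. Otherwise, let $T$ contain all positions and apply the two claims. Either way we obtain a rod for every $N$. ∎

### 3.3 Test systems

We now introduce the intermediate problem for both reductions. The *sum* of a vector is the sum of its entries, and $\mathbf 1$ is the all-ones vector.

**Definition 10.** A *test system* has variables $\delta_1,\dots,\delta_n\in\mathbb Z^N$, called *registers*, with prescribed sums $\sigma_1=0,\sigma_2,\dots,\sigma_n$. It also has a list of tests. A *test* consists of

- $N$ blocks and an integer $\sigma$,
- a nonempty set $J\subseteq\{1,\dots,n\}$, and
- a block $v_j$ and an integer $c_j$ for every $j\in J$.

The test is *passed* if there are a split $z^1,\dots,z^N$ of its $N$ blocks and a *witness* $\kappa\in\mathbb Z^N$ with sum $\sigma$ such that
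$$\delta_j^i+V_j(t)\le\kappa^i+Z^i(t)+c_j\qquad(j\in J,\ 1\le i\le N,\ 0\le t\le m). \tag{2}$$
A *solution* is a choice of registers with the prescribed sums and $\delta_1=0$ that passes all tests.

We set $\delta_0=0$ and $\sigma_0=0$. The *range* of a test is $\{\min J-1,\dots,\max J\}$. The *overlap* of a system is the largest number of ranges containing a common index.

A system is *$M$-bounded* if consecutive sums $\sigma_j$ differ by at most $M$, all $|c_j|\le M$, and each test has $|\sigma-\sigma_j|\le M$ throughout its range. A solution is *$M$-bounded* if consecutive registers have distance at most $M$ and each test has a witness within distance $M$ of all registers in its range. Distances refer to the maximum norm.

**Lemma 11.** *For all $C,M\ge1$ there are two upper rolling bounds, of lengths $W=O(CM)$ and $4W$, with the following property. Given an $M$-bounded system of overlap at most $C$, one can compute requests for $N$ workers and an integer $K$ such that:*

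1. *every feasible schedule yields a solution for which worker $i$ has $K+\delta_n^i$ work days;*
2. *every $M$-bounded solution yields a feasible schedule in which worker $i$ has $K+\delta_n^i$ work days.*

*The running time is polynomial in $C$, $M$ and the size of the system.*

*Proof.* Put $A=3M+m$ and $H=4M+2A$.

**Layout.** The ranges are intervals, so we can distribute the tests among *columns* $1,\dots,C$ such that ranges in the same column are disjoint. Column $C+1$ stays empty. Column 0 receives one additional test, with $J=\{1\}$, $\sigma=c_1=0$ and all blocks equal to $b$. It is passed precisely when its witness equals $\delta_1$.

The horizon consists of $3(n+1)$ consecutive *layers*. For each index $j=0,\dots,n$ there are a *low*, a *middle* and a *register layer*, in this order. Every layer consists of one *cell* per column. A cell consists, in order, of

- a *transfer zone* of $A$ blocks,
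- a *ramp* of $H$ blocks,
- a *station* of one block, and
- a second ramp of $H$ blocks.

A layer thus has $W=(C+2)(A+2H+1)m$ days.

Let $\beta$ be the number of work days in $b$. Let $F^i$ be the counter of worker $i$ minus the counter of $bb\cdots b$. We impose the rolling bounds $(kW,0,kW\beta/m+H)$ for $k\in\{1,4\}$. They are equivalent to
$$F^i(t+kW)-F^i(t)\le H\qquad\text{for all } i \text{ and } 0\le t\le D-kW. \tag{3}$$
We set $K=D\beta/m$.

**Requests.** For a test with range $\{p,\dots,q\}$, the cells in the first three rows of Table 1 are called its *active* cells. They lie in the column of the test. The requests of a station are those of the listed blocks.

| Cell with index $j$ | Station | Elevation | Target level |
|---|---|---|---|
| low, $p\le j<q$ | the $N$ blocks of the test | $-H$ | $\kappa$ |
| middle, $p\le j\le q$ | the $N$ blocks of the test | $0$ | $\kappa$ |
| register, $j\in J$ | $N$ copies of $v_j$ | $+H$ | $\delta_j-c_j\mathbf 1$ |
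| not active for any test | $N$ copies of $b$ | $0$ | $\delta_j$ |

*Table 1: The cells of the construction.*

On a ramp, all workers receive the same blocks. For elevation $+H$, the first ramp repeats $b_{11}$ and the second repeats $b_{00}$. For elevation $-H$ the order is reversed. For elevation 0 both repeat $b$.

Let $E(t)$ be the contribution of the ramps to $F^i(t)$, and put $G^i=F^i-E$. Then $E$ vanishes in transfer zones and equals the elevation on stations, while $G^i$ is constant on ramps. The *level* of a cell is the vector $(G^1,\dots,G^N)$ at the end of its transfer zone.

The transfer zone serves to reach the target level. Outside its $2A$ optional days, everybody is requested to follow $b$. A worker who works on $A+a$ optional days changes $G^i$ by $a$. We use two kinds of zones.

- *Closed zones* are the first zone of the horizon and all zones of a register layer except its first. Here the change needed to reach the target is the same known integer $a$ for all workers. It is 0 in the first zone of the horizon, and always $|a|\le 2M+m$. We request all workers on $A+a$ optional days and nobody on the others.
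- All other zones are *open*. The required change vector is unknown, but its sum $\Theta$ is determined by the prescribed sums and the preceding station. Since the system is $M$-bounded, $|\Theta|\le NA$. We distribute $NA+\Theta$ work requests cyclically over the $2A$ optional days.

An open zone permits every change vector $a$ with sum $\Theta$ and $\|a\|_\infty\le A$. To see this, give the first $A+a^1$ requests in the cyclic order to worker 1, the next $A+a^2$ to worker 2, and so on. Nobody receives the same day twice.

**Windows.** A window in (3) joins equal positions in two cells of one column. Starting at index $j$, it leads

- from a low cell to the middle cell $j$ or $j+1$,
- from a middle cell to the register cell $j$ or $j+1$, or
- from a register cell to the low cell $j+1$ or $j+2$.

Call such a pair of cells *linked* if the first has elevation $-H$ or the second has elevation $+H$. The other cell is then an active middle cell of the same test. On the stations of a linked pair, (3) becomes
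$$G^i(t+kW)\le G^i(t). \tag{4}$$

**From a schedule to a solution.** In a feasible schedule all workers start with the same block, and every subsequent piece of $m$ days ends with $\alpha$. Thus every plan is a concatenation of blocks. The requests ensure that each level has the sum of its target.

Define $\delta_j$ as the level of the last cell in register layer $j$. After the first zone of this layer all workers have identical shifts in it. Hence all its cells have their target levels.

Now consider a test. For a linked low and middle cell, the two sides of (4) have the same sum over $i$. So (4) holds with equality. These links connect all active low and middle cells of the test. They therefore have a common level $\kappa$ and common station counters $Z^1,\dots,Z^N$.

For a link to an active register cell, (4) is exactly (2), so the test is passed. The first cell of the horizon has level 0 and belongs to the additional test, which gives $\delta_1=0$. Finally, $F^i(D)=\delta_n^i$.

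**From a solution to a schedule.** Take an $M$-bounded solution. Each target with index $j$ is within distance $M$ of $\delta_j$, and a station changes $G^i$ by at most $m$. Hence every required change has norm at most $3M+m=A$, and all targets can be reached. On the active low and middle stations of a test, use the split with which it is passed. The resulting plans meet the requests and are admissible by Lemma 7.

It remains to verify (3). Throughout a cell, $G^i$ is within $A$ of its level and therefore within $M+A$ of $\delta_j^i$. A window changes the index by at most two, so
$$G^i(t+kW)-G^i(t)\le 2(M+A)+2M=H.$$
In transfer zones, and for cells that are not linked, $E(t+kW)\le E(t)$. This proves (3) there.

For linked cells, the left side of (3) is non-decreasing on the first ramp and non-increasing on the second. It thus suffices to check (4) on the stations. There it holds with equality or is an instance of (2). ∎

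### 3.4 The reductions

Fix a rod for $N$ workers. We express three kinds of constraints by tests.

**Comparisons.** To require $\delta_j\le\delta_k+c\mathbf 1$, use a test with all blocks equal to $b$, $J=\{j,k\}$, $\sigma=\sigma_k$, $c_k=0$ and $c_j=c$. Inequality (2) for $k$ and the equality of sums force $\kappa=\delta_k$. Inequality (2) for $j$ is then the comparison.

**Rod constraints.** Let $\delta,\delta'$ be registers with sums $\mu$ and $\mu+\rho$. We want to require $\delta'-\delta=\rho e_i$ for some $i$.

Put $\gamma_{s^*}=\delta$ and $\gamma_{t^*}=\delta'$. For every other $s\in T$ add a register $\gamma_s$ with sum $\mu+h(s)-h(s^*)$. Add one test on all these registers, with blocks $(y,x,\dots,x)$ and $\sigma=\mu-h(s^*)$. For $\gamma_s$ it uses a probe $v_s$ for $s$ and the constant $V_s(s)-X(s)$. Finally, for distinct $s,t\in T$ add the comparison
$$\gamma_t\le\gamma_s+\max\{0,h(t)-h(s)\}\mathbf 1 .$$

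Inequality (2) for $\gamma_s$ at position $s$ gives $\gamma_s^i\le\kappa^i+Z^i(s)-X(s)$. Both sides have the same sum, so equality holds. The comparisons now state that every $Z^i$ satisfies (1) on $T$. By Definition 8, $\delta'-\delta=\rho e_i$ for some $i$.

Conversely, suppose $\delta'-\delta=\rho e_i$. Give $y$ to worker $i$ and $x$ to the others, and set
$$\kappa=\delta-h(s^*)e_i,\qquad \gamma_s=\kappa+h(s)e_i .$$
The comparisons hold, and (2) reduces to the definition of a probe. All these vectors are within distance $m$ of $\delta$.

**Chains.** A *chain* of length $a\ge\rho$ consists of registers $\pi_0,\dots,\pi_a$ whose sums increase by one at each step. We add the comparisons $\pi_k\le\pi_{k+1}$ and a rod constraint on every pair $\pi_k,\pi_{k+\rho}$.

Each step $\pi_{k+1}-\pi_k$ is a unit vector. As $\rho\ge2$, any two consecutive steps are covered by a common rod constraint and are therefore equal. Hence the constraints of a chain can be satisfied exactly when there is a worker $i$ with $\pi_k=\pi_0+ke_i$ for all $k$.

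*Proof of Theorem 4(2).* We reduce from Graph 3-Coloring, which is NP-complete (Garey & Johnson, 1979). Let $N=2$. For every vertex $u$ introduce a register $\varphi_u$ with sum 2 and the comparison $\delta_1\le\varphi_u$. Its possible values $(0,2)$, $(1,1)$ and $(2,0)$ represent the colors.

For every edge $uv$ add a chain of length $\max\{3,\rho\}$ starting at $\pi_0=\varphi_u$, and the comparison $\varphi_v\le\pi_3-\mathbf 1$. The vector $\pi_3-\mathbf 1-\varphi_v$ has sum 1. Thus these constraints can be satisfied exactly when
$$\varphi_v-\varphi_u\in\{3e_i-\mathbf 1-e_j: i,j\in\{1,2\}\}=\{\pm(1,-1),\ \pm(2,-2)\}.$$
This says that $u$ and $v$ have different colors.

All constants and sums are $O(m)$, as are all registers and witnesses in the solution obtained from a coloring. The system and this solution are therefore $M$-bounded for a constant $M$. The overlap is at most the number of tests. Lemma 11 produces, in polynomial time, an instance that is feasible exactly when the graph is 3-colorable. ∎

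*Proof of Theorem 5(2).* Proposition 14 below shows that a flexible single-shift rule is alternable only if it is a window rule. Thus the results of this section apply, and Lemma 9 provides one rod for all $N$.

We reduce from 3-Partition. We are given positive integers $a_1,\dots,a_{3N}$ with sum $N\tau$ and $\tau/4<a_k<\tau/2$. The question is whether they can be divided into $N$ groups of sum at most $\tau$. This is NP-complete even in unary encoding (Garey & Johnson, 1979).

Concatenate chains of lengths $\rho a_1,\dots,\rho a_{3N}$, each starting at the last register of the previous one. The first starts at $\delta_1$ and the last ends at $\delta_n$. A solution chooses a worker for each number $a_k$, and $\delta_n^i$ is $\rho$ times the sum assigned to worker $i$. Every assignment is possible.

Number the registers along the chains, placing the auxiliary registers of a rod constraint directly after its first register. Each range then has constant length, and each register occurs in a constant number of tests. Hence the overlap is bounded by a constant $C$. Chain steps are unit vectors, and the auxiliary vectors constructed above stay within distance $m$ of the chain. So the system and these solutions are $M$-bounded for a constant $M$.

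The two rolling bounds from Lemma 11 consequently depend only on $R$. After adding the global bound $(D,0,K+\rho\tau)$, the instance is feasible exactly when the partition exists. All its numbers are polynomially bounded. ∎

## 4 Alternable rules

### 4.1 Exact requests

**Lemma 12.** *Alternability is decidable from an automaton for $R$. For a fixed alternable rule, an alternating split of two admissible plans can be found in linear time.*

*Proof.* Build a nondeterministic automaton that reads two plans simultaneously and guesses on each day whether to exchange their shifts. It stores the states reached by the two resulting plans, and which of them last worked alone. It accepts if both plans are admissible and alternate.

The rule is alternable exactly when this automaton accepts all pairs of admissible plans of equal length. This is an inclusion of regular languages and hence decidable. For a fixed automaton, an accepting run can be found in linear time. ∎

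> **Algorithm 1**
>
> 1. Reject if, for some rolling bound $(W,L,U)$, the total work requested in some $W$ consecutive days lies outside $[NL,NU]$.
> 2. Find $N$ admissible plans that meet the requests, ignoring the rolling bounds. Reject if there are none.
> 3. While two plans do not alternate, replace them by an alternating split.
> 4. Return the plans.

**Proposition 13.** *For every fixed alternable rule, Algorithm 1 solves the $R$-DODOSP in polynomial time.*

*Proof.* Both rejections are clearly correct. For step 2, fix a deterministic automaton for $R$ with $q$ states. After each day, it suffices to record how many workers are in each state. There are at most $(N+1)^q$ records. A transition specifies how many workers in each state receive each shift, giving at most $(N+1)^{q|\Sigma|}$ transitions per day. Thus step 2 is a path search in a graph of polynomial size.

For step 3, consider
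$$\Phi=\sum_{i=1}^N\sum_{s<t}\bigl(Z^i(t)-Z^i(s)\bigr)^2\le ND^4.$$
A replacement preserves the combined workload of the two plans in each interval and makes their workloads differ by at most one. So the contribution of no interval increases. In some interval they previously differed by at least two, and there it decreases. Hence at most $ND^4$ replacements occur.

At the end, any two workloads in an interval differ by at most one. Each is therefore the average rounded up or down. By step 1, all rolling bounds hold. ∎

This completes the proof of Theorem 4.

### 4.2 Request intervals

We now assume $\Sigma=\{\mathrm{ON},\mathrm{OFF}\}$ and that $R$ is flexible. Let $L_k$ and $U_k$ be the smallest and largest number of work days in an admissible plan of length $k$. For $k\le D$ they can be computed by dynamic programming on the automaton.

**Proposition 14.** *The rule $R$ is alternable if and only if it is a window rule. In that case it is defined by the bounds $(k,L_k,U_k)$ for $k\ge1$.*

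*Proof.* In every interval, the workloads of the midpoints lie between those of the two original plans. Hence a window rule is alternable.

Conversely, let $R$ be alternable and fix a length $\ell$. Let $Q$ contain the counters of admissible plans of length $\ell$, shifted by arbitrary integers. Then $Q$ is closed under midpoints. By flexibility, every admissible plan of length $k\le\ell$ occurs at any prescribed position in some admissible plan of length $\ell$. Thus $L_k$ and $U_k$ are attained in $Q$ on every interval of length $k$. By Lemma 6, every plan of length $\ell$ that satisfies all bounds $(k,L_k,U_k)$ is admissible. Admissible plans satisfy these bounds by definition. ∎

*Proof of Theorem 5(1).* We use the potential method that Nießen and Paschmanns (2024) apply to their four upper bounds. Suppose that between $r_l^d$ and $r_u^d$ workers must work on day $d$. We seek integers $S(0)=0,S(1),\dots,S(D)$ with
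$$r_l^d\le S(d)-S(d-1)\le r_u^d,\qquad NL\le S(t+W)-S(t)\le NU .$$
The second condition ranges over all windows of the input bounds and of the bounds $(k,L_k,U_k)$.

The sum of the counters of a feasible schedule satisfies this system. Conversely, given $S$, put
$$Z^i(t)=\left\lfloor\frac{S(t)+i-1}{N}\right\rfloor\qquad(1\le i\le N).$$
These functions sum to $S$, and $Z^i(t)-Z^i(s)$ is $(S(t)-S(s))/N$ rounded up or down. They are therefore counters of plans that satisfy all bounds. The plans are admissible by Proposition 14.

The system consists of difference constraints on $D+1$ variables. The Moore–Bellman–Ford algorithm finds an integral solution or proves infeasibility in polynomial time. ∎

## 5 Classifying common rules

To apply Theorem 4, one only has to verify flexibility and examine pairs of plans. Table 2 shows three examples.

| Fixed rule | Complexity of the $R$-DODOSP |
|---|---|
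| Period lengths in $[l_w,u_w]$ and $[l_o,u_o]$, where $l_w<u_w$ and $l_o<u_o$ | P if $l_w=l_o=1$, otherwise NP-complete for two workers |
| Forward rotation of $k$ work shifts | P |
| Day and night shifts, at most $k\ge1$ consecutive nights | NP-complete for two workers |

*Table 2: Consequences of Theorem 4.*

**Period lengths.** These are the local bounds of the DODOSP. In accordance with Definition 1, and unlike Nießen and Paschmanns (2024), we exempt the first and last period of a plan from the lower bounds.

To join two plans, first extend them by a bounded number of days so that one ends with a complete off period and the other starts with a complete work period. Fill the gap with copies of $\mathrm{ON}^{l_w}\mathrm{OFF}^{l_o}$ and $\mathrm{ON}^{l_w}\mathrm{OFF}^{l_o+1}$. Their lengths are coprime, so every sufficiently long gap can be filled using at least one word of the second kind. Its first day off may be changed to ON. Thus the rule is flexible.

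For $l_w=l_o=1$ it is a window rule. For $l_w\ge2$ the plan OFF ON OFF is forbidden. However, all its shorter pieces are admissible, and so is OFF OFF ON. Therefore no rolling bound valid for the rule excludes it, and the rule is not alternable by Proposition 14. The case $l_o\ge2$ is symmetric.

**Forward rotation.** The work shifts are $1,\dots,k$, and a work shift may not be followed on the next day by a smaller one. The joining words OFF OFF OFF and OFF 1 OFF show flexibility.

Give work shift $a$ on day $d$ the time $kd+a$. A set of duties forms an admissible plan exactly when its times differ pairwise by at least $k$. Sort the duties of two admissible plans by time and deal them out alternately. Among three consecutive duties, two come from the same original plan, so the first and third are at least $k$ apart. The result is therefore an alternating split. Hence forward rotation remains polynomial when combined with limits on consecutive work days, consecutive days off and total workload.

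**Consecutive nights.** Flexibility follows as for forward rotation. Consider the admissible plans
$$\mathrm{NIGHT}^{k}\ \mathrm{DAY}\ \mathrm{NIGHT}^{k}\qquad\text{and}\qquad \mathrm{NIGHT}^{k-1}\ \mathrm{OFF}\ \mathrm{NIGHT}\ \mathrm{OFF}\ \mathrm{NIGHT}^{k-1}.$$
In an alternating split, one worker has the night on day $k$ and the other has the night on day $k+2$. Whoever receives the night on day $k+1$ works $k+1$ nights in a row. So the rule is not alternable. With two work shifts, upper bounds alone can therefore cause NP-completeness.

## 6 Summary

We have classified all flexible rules for a homogeneous workforce with exact requests and rolling workload bounds. If two workers can always be made to alternate, the workload bounds reduce to counting conditions. If a single pair of plans cannot, the problem is NP-complete for two workers and two rolling bounds. For one work shift, the easy flexible rules are precisely the window rules.

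Several cases remain open. Our reductions use two rolling bounds, so they do not classify the rules that are easy with only one, or with only a global bound. We have not treated rules that depend on the calendar, or rules that are not flexible. For several work shifts, it would also be useful to know which alternable rules remain polynomial when requests are intervals or the number of workers is given in binary.
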